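# Entropy Functions on Faces of Arbitrary Dimension of the Polymatroidal Region of Degree Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy functions on the two-dimensional faces of the polymatroidal region $\Gamma_4$ are now known. We study faces of every dimension. Call an extreme ray of a face $F$ *covered* if its nonloops are among the nonloops of a rank-one matroid in $F$. We prove that the relative interior of a face of $\Gamma_4$ is entirely entropic if and only if the face contains no Vámos ray and all its extreme rays are covered. Necessity follows from a nonlinear conditional information inequality: on any face of degree at most five, an entropy function of small total entropy $t$ is within $O(t/\log(1/t))$ of the cone of covered rays. We also show that, for finite alphabets, the entropy functions on a face of $\Gamma_4$ without Vámos rays either fill a translate of the face or lie in countably many parallel hyperplanes. Finally, we determine explicitly the entropy functions on ten faces of dimensions three to six. On three of them, the boundary is curved and involves the Euclidean algorithm.

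*Index terms:* entropy function, polymatroidal region, conditional information inequality, minimum-entropy coupling.

## I. Introduction

Let $N_n=\{1,\dots,n\}$. A random vector $\mathbf X=(X_i,i\in N_n)$ with finite alphabets has the *entropy function* $\mathbf h(A)=H(X_A)$, $A\subseteq N_n$. Set functions arising in this way are called *entropic*, and they form the entropy region $\Gamma_n^*$. They are monotone and submodular and vanish at $\emptyset$. These three conditions define a polyhedral cone $\Gamma_n$, the *polymatroidal region* of degree $n$. Prescribing conditional independences and functional dependences selects a face $F$ of $\Gamma_n$, and one wishes to know $F^*=F\cap\Gamma_n^*$.

Matúš [5] and Chen and Yeung [6] found $F^*$ for the two nontrivial types of two-dimensional faces of $\Gamma_3$. Liu and Chen [1] listed the 59 types of two-dimensional faces of $\Gamma_4$ and characterized 49 of them. The other ten were settled in [2], [3]. He and Chen [4] classified the two-dimensional faces spanned by matroids, in every degree.

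Much less is known in higher dimension. There are inner and outer bounds for several faces of $\Gamma_3$ [7], [8]. One three-dimensional face of $\Gamma_4$ is described in [3] by weighted arrays, explicitly except on one section. The work of Matúš and Studený, concluded in [12], decides which conditional independence structures of four variables occur. It concerns the existence of *some* entropy function in the relative interior of a face.

We decide when *every* point of the relative interior is entropic. As in [4], we call such a face *all-entropic*. Our results are the following.

1. We determine the all-entropic faces of $\Gamma_4$ in all dimensions (Theorem III-A.2). We also find the tangent cone of $F^*$ at the origin for every face of $\Gamma_4$ that does not contain both $U_{1,4}$ and a Vámos ray. Both follow from Theorem III-A.1, which extends the classification to the faces of $\Gamma_5$ whose extreme rays each contain a nonzero entropy function.
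2. We prove a dichotomy for all faces of all degrees, which generalizes the distinction between the regions of [5] and [6] (Theorem III-B.1). We decide it for every face of $\Gamma_3$.
3. We determine $F^*$ explicitly for ten faces of $\Gamma_4$, of dimensions three to six (Theorems IV-A.1 and IV-B.1).

Given the known entropy functions on extreme rays, items 1 and 3 contain 37 of the 49 characterizations in [1] as two-dimensional cases. For faces spanned by a matroid and a rank-one matroid, the covering criterion is due to He and Chen [4, Theorem III.3]. Its sufficiency is a time-sharing argument of Matúš [10]. The main new point is its necessity. The converses in [1] and [4] force some distribution to be uniform, whereas a general face forces nothing of the kind. We analyze distributions with one dominant atom instead. The apex of the quantum entropy cone was studied in [13].

We do not determine $F^*$ for every face, a problem that includes $\Gamma_4^*$ itself. Nor do we decide the dichotomy in item 2 for every face of $\Gamma_4$.

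Section II contains the preliminaries. Section III treats faces of arbitrary dimension, and Section IV gives the explicit characterizations.

## II. Preliminaries

### A. Faces and extreme rays

Logarithms are to base two, and $H_2$ is the binary entropy function. We write unions by juxtaposition and put
$$\mathbf h(A|K)=\mathbf h(AK)-\mathbf h(K),\qquad \mathbf h(A;B|K)=\mathbf h(A|K)-\mathbf h(A|BK).$$
The cone $\Gamma_n$ is defined by the elemental inequalities $\mathbf h(i|N_n\setminus i)\ge0$ and $\mathbf h(i;j|K)\ge0$ [18, Chapter 14]. Those that are tight on all of a face $F$ cut out $\operatorname{span}F$, and $F=\Gamma_n\cap\operatorname{span}F$. We write $\operatorname{ri}F$ for the relative interior of $F$, and $(\mathbf r_1,\dots,\mathbf r_k)$ for the cone generated by $\mathbf r_1,\dots,\mathbf r_k$.

An extreme ray is identified with its minimal integer polymatroid $\mathbf r$. An element $i$ is a *loop* if $\mathbf r(i)=0$, and the nonloops form the *support*. The matroid $U^\alpha_{k,m}$, where $m=|\alpha|$, has rank function $\min\{k,|A\cap\alpha|\}$. We abbreviate the rank-one matroid with support $S$ by $\mathbf e_S$.

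Each $\mathbf e_S$ spans an extreme ray, and this whole ray is entropic. A polymatroid supported on $\{i,j\}$ is a nonnegative combination of $\mathbf e_i,\mathbf e_j,\mathbf e_{ij}$. Hence every other extreme ray has at least three nonloops.

We use the following facts from [1, Section II]. The extreme rays of $\Gamma_4$ of rank greater than one are $U^\alpha_{2,3}$, which has one loop, and the loopless rays
$$\mathcal W_2^\alpha,\quad U_{2,4},\quad U_{3,4},\quad \hat U^i_{2,5},\quad \hat U^i_{3,5},\quad V_8^\alpha .$$
Here $\mathcal W_2^\alpha$ is $U_{2,3}$ with one element doubled into the parallel pair $\alpha$, and $\hat U^i_{k,5}$ has rank function $\min\{k,|A|+|A\cap\{i\}|\}$. The Vámos rays $V_8^\alpha$ violate the Zhang–Yeung inequality [9]. Every other extreme ray contains a nonzero entropy function.

### B. Basic lemmas

**Lemma 1** ([18, Lemma 15.3]). *A sum of entropy functions is entropic.*

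**Lemma 2** (cf. [10, Lemma 4]). *Suppose the ray of $\mathbf r$ contains a nonzero entropy function and $S$ contains the support of $\mathbf r$. Then $a\mathbf r+b\mathbf e_S$ is entropic for all $a\ge0$ and $b>0$.*

*Proof.* By Lemma 1, some $\mathbf Y$ has entropy function $c\mathbf r$, with $c$ so large that $\lambda=a/c\le1$ and $H_2(\lambda)\le b$. Let $J$ be an independent Bernoulli($\lambda$) variable. For $i\in S$, let $X_i=Y_i$ if $J=1$, and let $X_i$ be a new symbol if $J=0$. Let the other $X_i$ be constant. This gives $a\mathbf r+H_2(\lambda)\mathbf e_S$. Now add a multiple of $\mathbf e_S$. ∎

**Lemma 3.** *Let $F$ be a face, $|S|\ge2$ and $\mathbf e_S\notin F$. Then $\mathbf h(i;j|K)=0$ on $F$ for some distinct $i,j\in S$ and some $K\subseteq N_n\setminus S$.*

*Proof.* These are the only elemental inequalities that are strict at $\mathbf e_S$. ∎

**Lemma 4.** *Let the entropy function of $\mathbf X$ lie in a face $F$, and suppose $\sum_Ac_A\mathbf h(A)=0$ on $F$. Then $\sum_Ac_A\log p(x_A)=0$ whenever $p(x)>0$.*

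*Proof.* Each elemental equality valid on $F$ is a conditional independence or a functional dependence of $\mathbf X$. It therefore holds for the set function $A\mapsto\log p(x_A)$. So this function lies in $\operatorname{span}F$. ∎

## III. Faces of Arbitrary Dimension

### A. All-entropic faces

An extreme ray of a face $F$ is *covered* if its support is contained in some $S$ with $\mathbf e_S\in F$. Let $F_c$ be the cone generated by the covered rays, with $F_c=\{0\}$ if there are none. Every rank-one ray of $F$ covers itself.

**Theorem III-A.1.** *Let $F$ be a face of $\Gamma_n$.*

*(a) Suppose that every extreme ray of $F$ with three or more loops is covered, as is automatic for $n\le5$. There is a constant $C$, depending only on $F$, such that every $\mathbf h\in F^*$ with $0<t=\mathbf h(N_n)\le1/2$ satisfies*
$$\operatorname{dist}(\mathbf h,F_c)\le \frac{Ct}{\log(1/t)}.\tag{1}$$
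*In particular, if $\mathbf h\in F\setminus F_c$, then all sufficiently small positive multiples of $\mathbf h$ are non-entropic.*

*(b) If every covered ray of $F$ contains a nonzero entropy function, then $\operatorname{ri}F_c\subseteq F^*$.*

*Under the hypotheses of both parts, $F$ is all-entropic if and only if all its extreme rays are covered.*

The next lemma says that the variables in an uncovered set cannot share a rare event. We assume that each alphabet has a symbol $0$, and we write $0$ also for tuples of zeros.

**Lemma 5.** *Let $D\subseteq N_n$ satisfy $|D|\ge2$, $|N_n\setminus D|\le2$, and $\mathbf e_S\notin F$ for all $S\supseteq D$. Let the entropy function of $\mathbf X$ lie in $F$, and let $0<\epsilon=\Pr(\mathbf X\ne0)\le1/2$. For $d\in D$, let $B_d\subseteq\{X_d\ne0\}$ be an event determined by $X_d$. Then*
$$\Pr\Big(\bigcap_{d\in D}B_d\Big)\le8\epsilon^{1/3}\sum_{d\in D}\Pr(B_d).$$

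*Proof.* Put $B=\bigcap_dB_d$ and $\delta=\sum_d\Pr(B_d)$. Split $B$ into at most four parts according to the set $S=\{i:X_i\ne0\}\supseteq D$. For each $S$, Lemma 3 gives a relation $\mathbf h(i;j|K)=0$ on $F$ with $i,j\in S$ and $K\cap S=\emptyset$. If it can be chosen with $i\in D$, that part of $B$ has probability at most
$$\Pr(B_i,X_j\ne0,X_K=0)=\Pr(B_i,X_K=0)\Pr(X_j\ne0\mid X_K=0)\le2\epsilon\delta .$$
If this is possible for every $S$, we are done.

Otherwise it fails for some $S$. Then necessarily $N_n\setminus D=\{i,j\}$, $S=N_n$ and $K=\emptyset$, so $X_i$ and $X_j$ are independent. Moreover,
$$\text{no relation }\mathbf h(d;l)=0\text{ with }d\in D,\ l\ne d\text{ holds on }F.\tag{2}$$
Apply Lemma 3 to $N_n\setminus\{i\}$. It gives $\mathbf h(k;l|K')=0$ on $F$, with $k\in D$, $l\in D\cup\{j\}$ and $K'\subseteq\{i\}$. By (2), $K'=\{i\}$. If $l=j$, then $\mathbf h(k;j)\le\mathbf h(k;j|i)+\mathbf h(i;j)=0$ on $F$, contrary to (2). Thus $k,l\in D$.

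Let $\eta=\epsilon^{1/3}$, and let $A_i$ be the event $\{\Pr(B_k\mid X_i)>\eta\}$. Markov's inequality and conditional independence give
$$\Pr(A_i)\le\frac{\min\{\epsilon,\delta\}}{\eta},\qquad \Pr(B\setminus A_i)\le \mathbb E\big[1_{A_i^c}\Pr(B_k\mid X_i)\Pr(B_l\mid X_i)\big]\le\eta\delta .$$
Exchanging $i$ and $j$ yields an event $A_j$, determined by $X_j$, with the same bounds. Since $A_i$ and $A_j$ are independent,
$$\Pr(B)\le2\eta\delta+\epsilon\delta/\eta^2=3\epsilon^{1/3}\delta .\qquad∎$$

*Proof of Theorem III-A.1.* (a) Let $\mathbf X$ have entropy function $\mathbf h$. Relabel the alphabets so that $0$ is a most probable value of $\mathbf X$, and put $\epsilon=\Pr(\mathbf X\ne0)>0$. Since $p(0)\ge2^{-t}\ge1-t$, we have $\epsilon\le t$. Every other value has probability at most $\epsilon$, so $t\ge\epsilon\log(1/\epsilon)$. Hence
$$\epsilon\le t/\log(1/t).\tag{3}$$

Put $\ell_A=-\log p(X_A)$ and $Z_i=\ell_i1_{\{X_i\ne0\}}$. Partition $\{\mathbf X\ne0\}$ into events $E_\pi$, indexed by the permutations $\pi$ of $N_n$, so that $Z_{\pi(1)}\ge\dots\ge Z_{\pi(n)}$ on $E_\pi$. Define
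$$\mathbf g_\pi(A)=\mathbb E[\ell_A1_{E_\pi}].$$
Each $\mathbf g_\pi$ is monotone and vanishes at $\emptyset$.

*Step 1: the $\mathbf g_\pi$ nearly sum to $\mathbf h$.* With $q=\Pr(X_A=0)\ge1-\epsilon$, we have
$$\mathbb E[\ell_A1_{\{X_A=0\}}]=q\log(1/q)\le2\epsilon.\tag{4}$$
Therefore $0\le\mathbf h(A)-\sum_\pi\mathbf g_\pi(A)\le2\epsilon$.

*Step 2: each $\mathbf g_\pi$ is nearly submodular.* For distinct $i,j\notin K$, let
$$R=\frac{p(X_{iK})\,p(X_{jK})}{p(X_{ijK})\,p(X_K)}.$$
As $\log R\le R$, we have
$$\mathbf g_\pi(i;j|K)=-\mathbb E[1_{E_\pi}\log R]\ge-\mathbb E[R1_{\{\mathbf X\ne0\}}].$$
The distribution $p(x_{iK})p(x_{jK})/p(x_K)$ has the same marginals on $iK$ and $jK$ as $p$. So the event $\{X_{ijK}\ne0\}$ contributes at most $\Pr(X_{iK}\ne0)+\Pr(X_{jK}\ne0)\le2\epsilon$ to the last expectation. On $\{X_{ijK}=0\}$ we have $R\le1/(1-\epsilon)\le2$, so the rest contributes at most $2\epsilon$. Thus $\mathbf g_\pi(i;j|K)\ge-4\epsilon$.

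*Step 3: each $\mathbf g_\pi$ nearly vanishes outside a good set.* Call $D$ *good* if every extreme ray of $F$ with support inside $D$ is covered. The empty set is good. A set that is not good contains the support of an uncovered ray, so it satisfies the hypotheses of Lemma 5.

Let $D_\pi$ be the longest good initial segment of $\pi(1),\dots,\pi(n)$. Suppose $i\notin D_\pi$, and let $D$ be the initial segment one element longer. On $E_\pi$ we have $Z_i\le\min_{d\in D}Z_d$. Apply Lemma 5 to $B_d=\{Z_d>\theta\}$ and integrate over $\theta>0$. This gives
$$\mathbb E\min_{d\in D}Z_d\le8\epsilon^{1/3}\sum_{d\in D}\mathbb EZ_d\le8nt^{4/3}.$$
Together with (4), it follows that $0\le\mathbf g_\pi(i)\le2\epsilon+8nt^{4/3}$.

*Step 4: removing the errors.* Consider the following system in unknown set functions $\mathbf f_\pi$:
$$\mathbf f_\pi\in\Gamma_n,\qquad \mathbf f_\pi(i)=0\ \ (i\notin D_\pi),\qquad \sum_\pi\mathbf f_\pi\in\operatorname{span}F .$$
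It is a finite homogeneous system of linear equations and inequalities, and it depends only on $F$. By Steps 1–3, $(\mathbf g_\pi)$ violates each constraint by $O(\epsilon+t^{4/3})$.

Hoffman's theorem [14] states that the distance to the solution set of a fixed feasible linear system is at most a constant times the largest violation. Hence there is a solution $(\mathbf f_\pi)$ within $O(\epsilon+t^{4/3})$ of $(\mathbf g_\pi)$.

The sum of the $\mathbf f_\pi$ lies in $F$. Since $F$ is a face, each $\mathbf f_\pi$ lies in $F$. Every extreme ray occurring in a decomposition of $\mathbf f_\pi$ has support inside the good set $D_\pi$, so $\mathbf f_\pi\in F_c$. Step 1 and (3) now give (1). The last assertion of (a) holds because $\operatorname{dist}(s\mathbf h,F_c)=s\operatorname{dist}(\mathbf h,F_c)$.

(b) A point of $\operatorname{ri}F_c$ is a combination of all the covered rays with strictly positive coefficients. For each covered ray of rank greater than one, choose an $\mathbf e_S\in F$ covering it, and assign to the ray a small positive part of the coefficient of $\mathbf e_S$. Lemmas 1 and 2 show that the point is entropic.

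Finally, if all rays are covered, then $F=F_c$ and (b) applies. If not, $F_c$ is a proper closed subcone of $F$. It then misses a point of $\operatorname{ri}F$, and (a) applies. ∎

The *tangent cone* of $F^*$ at the origin is the set of limits of sequences $\lambda_k\mathbf h_k$ with $\lambda_k\ge0$, $\mathbf h_k\in F^*$ and $\mathbf h_k\to0$.

**Theorem III-A.2.** *A face $F$ of $\Gamma_4$, of any dimension, is all-entropic if and only if one of the following holds:*

*(i) $F$ contains $U_{1,4}$ and no Vámos ray;*

*(ii) every extreme ray of $F$ of rank greater than one is a $U^\alpha_{2,3}$ with $U^\alpha_{1,3}\in F$.*

*Moreover, unless $F$ contains both $U_{1,4}$ and a Vámos ray, $\operatorname{ri}F_c$ is entropic and the tangent cone of $F^*$ at the origin is $F_c$.*

*Proof.* If $F$ contains a Vámos ray, then points of $\operatorname{ri}F$ close to its generator violate the Zhang–Yeung inequality. Otherwise both hypotheses of Theorem III-A.1 hold. The matroid $U_{1,4}$ covers every ray. If it is absent, then no loopless ray is covered, and $U^\alpha_{2,3}$ is covered exactly when $U^\alpha_{1,3}\in F$. This proves the equivalence.

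Under the last assumption no Vámos ray is covered, so both parts of Theorem III-A.1 apply. By (1), the tangent cone lies in $F_c$. By (b), it contains the closure of $\operatorname{ri}F_c$. ∎

For example, $\mathbf h(1;2|34)=\mathbf h(1;3|24)=0$ defines a 13-dimensional face satisfying (i). In dimension two, the theorem returns the 13 types spanned by rank-one matroids, together with $(U^{123}_{2,3},U_{1,4})$ and $(U_{3,4},U_{1,4})$, in agreement with [1].

*Remark 1.* The order of (1) is optimal. On the face $F=(U_{2,3},\mathbf e_{13},\mathbf e_{23})$ of $\Gamma_3$, the measure $\mathbf h(1;2|3)$ vanishes on $F_c$. Take independent Bernoulli($\epsilon$) variables $X_1,X_2$ and let $X_3=X_1\oplus X_2$. Then $\mathbf h\in F$, $t=2H_2(\epsilon)$, and $\mathbf h(1;2|3)\ge2\epsilon(1-\epsilon)$. The last quantity has order $t/\log(1/t)$.

*Remark 2.* Without the hypothesis on loops, (1) fails for $n=6$. Define $F$ by $\mathbf h(i;j)=\mathbf h(4;5|ij)=0$ for all distinct $i,j\in N_3$. The ray $\mathbf r=U^{456}_{2,3}$ lies in $F$. It is uncovered, because a covering set would have to meet every pair in $N_3$ and contain none.

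Let $Y,Y'$ be independent and uniform on $\mathbb Z_q$, and let $X_1,X_2,X_3$ indicate whether $Y$, $Y'$, $Y+Y'$ vanish. Any two of these indicators determine the event $\{Y=Y'=0\}$. On that event, let $(X_4,X_5,X_6)$ have entropy function $\lceil q^{3/2}\rceil U_{2,3}$. Off it, let each of them equal a new symbol. Then $\mathbf h\in F^*$ and $\mathbf h=q^{-1/2}\mathbf r+O(q^{-1}\log q)$, which contradicts (1) as $q\to\infty$.

### B. Thick and thin faces

Call $F$ *thick* if $F^*$ has nonempty interior in $\operatorname{span}F$. Call it *thin* if some nonzero linear functional on $\operatorname{span}F$ takes only countably many values on $F^*$. The face in [5] is thick, and the face in [6] is thin.

**Theorem III-B.1.** *Let $F$ be a face of $\Gamma_n$.*

*(a) $F$ is either thick or thin, and not both.*

*(b) If $F$ is thick and each of its extreme rays contains a nonzero entropy function, then $\mathbf h_0+F\subseteq F^*$ for some $\mathbf h_0$.*

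*(c) Let $i\in B$. Suppose that $\mathbf h(B)=\sum_Ac_A\mathbf h(A)$ on $F$, where the sum runs over sets $A\not\ni i$ with $\mathbf h(i;A)=0$ on $F$. Then $\mathbf h(i)$ takes countably many values on $F^*$.*

For three pairwise independent variables, one a function of the other two, the conclusion of (c) also follows from the rationality theorem of [11, Theorem 9].

*Proof.* (a) Up to relabeling, there are countably many finite supports. For each, the distributions with that support and with entropy function in $F$ form a semialgebraic set, since elemental equalities are equivalent to polynomial equations. A semialgebraic set is a finite union of connected smooth manifolds [15, Section 2.9]. The entropy function is smooth on each of these manifolds.

Let $L\subseteq\operatorname{span}F$ be the span of the derivatives of the entropy function along all smooth curves in all these manifolds. If $L\ne\operatorname{span}F$, a nonzero functional vanishing on $L$ is constant on each manifold. So $F$ is thin.

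If $L=\operatorname{span}F$, choose smooth curves $\gamma_1,\dots,\gamma_d$ in $F^*$ whose derivatives at $0$ form a basis of $L$. By Lemma 1, $\sum_k\gamma_k(s_k)\in F^*$. By the inverse function theorem, $F$ is thick. The two cases exclude each other because a nonzero functional takes uncountably many values on a ball.

(b) Suppose $F^*$ contains the ball in $\operatorname{span}F$ with center $\mathbf c$ and radius $\delta$. By Lemma 1, it contains the ball with center $m\mathbf c$ and radius $m\delta$ for every integer $m\ge1$. Let $\mathbf g_k$ be entropic generators of the extreme rays of $F$, and take $m\delta>\sum_k\|\mathbf g_k\|$. For $\lambda_k\ge0$, the point $m\mathbf c+\sum_k\lambda_k\mathbf g_k$ is the sum of $\sum_k\lfloor\lambda_k\rfloor\mathbf g_k$ and a point of this ball. It is therefore entropic.

(c) Differentiate the identity of Lemma 4 along a curve in one of the manifolds:
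$$\frac{\dot p(x_B)}{p(x_B)}=\sum_Ac_A\frac{\dot p(x_A)}{p(x_A)}.$$
Multiply by $p(x)$ and sum over all $x$ with a given coordinate $x_i$. Since $X_i$ is independent of each $X_A$,
$$\dot p(x_i)=p(x_i)\sum_Ac_A\sum_{x_A}\dot p(x_A)=0 .$$
Thus the distribution of $X_i$ is constant on each manifold. ∎

Consequently, a face of $\Gamma_4$ without Vámos rays is of exactly one of three kinds:

- it is all-entropic;
- $F^*$ contains a translate of $F$ but misses the small multiples of every point of the nonempty set $F\setminus F_c$;
- it is thin.

The same holds in degree three, where we can name the kind of every face. Faces of $\Gamma_3$ without $U_{2,3}$ are spanned by rank-one matroids and are entirely entropic.

**Theorem III-B.2.** *A face $F$ of $\Gamma_3$ containing $U_{2,3}$ is all-entropic if and only if it contains $U_{1,3}$. It is thin if and only if $F\subseteq(U_{2,3},\mathbf e_i,\mathbf e_j)$ for some $i,j$.*

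*Proof.* The first assertion follows from Theorem III-A.1. On $(U_{2,3},\mathbf e_1,\mathbf e_2)$ we have $\mathbf h(123)=\mathbf h(1)+\mathbf h(2)$ and $\mathbf h(3;1)=\mathbf h(3;2)=0$. By Theorem III-B.1(c), its faces containing $U_{2,3}$ are thin.

Any other $F$ contains $U_{1,3}$, or some $\mathbf e_{ij}$, or all of $\mathbf e_1,\mathbf e_2,\mathbf e_3$. In the first case it is all-entropic, hence thick. For the other two, take independent bits $Y,Y',Z$, with $Y,Y'$ uniform and $H(Z)=s\in[0,1]$. The vectors $(Y,Y\oplus Z,Z)$ and $(Y,Y',Y\oplus Y'\oplus Z)$ give the entropic segments
$$sU_{2,3}+(1-s)\mathbf e_{12},\qquad (1-s)U_{2,3}+s(\mathbf e_1+\mathbf e_2+\mathbf e_3).$$
Up to symmetry, one of them lies in $F$. A functional with countably many values on $F^*$ vanishes on the rank-one rays of $F$ and is constant on this segment. So it vanishes on $U_{2,3}$ as well, and hence on $F$. ∎

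## IV. Characterization of Entropy Functions on Faces of Dimension Three to Six

### A. Entropy functions on the faces involving perfect secrecy

We use the following result of Ho, Chan, Grant and Uduwerelle [11, Theorem 1]. If $U$ takes $v$ values with positive probability, is independent of each of $Y$ and $Y'$, and is a function of $(Y,Y')$, then $H(Y)\ge\log v$.

Put $\Delta(a)=\log\lceil2^a\rceil-a$. Thus $\Delta(a)=0$ exactly when $a$ is the logarithm of a positive integer.

**Lemma 6.** *Let $\mathbf h\in\Gamma_4^*$ and $a=\mathbf h(4)$. If $\mathbf h(4;AK)=\mathbf h(4;BK)=\mathbf h(4|ABK)=0$, then $\mathbf h(B|K)\ge a+\Delta(a)$.*

*Proof.* Conditioning on a value of $X_K$ leaves the distribution of $X_4$ unchanged, and $X_4$ takes at least $\lceil2^a\rceil$ values. Apply the quoted result to each conditional distribution and average. ∎

**Theorem IV-A.1.** *For each row of Table I, the polymatroids*
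$$\mathbf h=a\mathbf r+\sum_{S\in\mathcal S}b_S\mathbf e_S,\qquad a,b_S\ge0,$$
*form a face of $\Gamma_4$. Such an $\mathbf h$ is entropic if and only if the listed condition holds.*

**Table I.** Entropy functions on seven faces of $\Gamma_4$. The last column is used in the proof.

| Row | $\mathbf r$ | $\mathcal S$ | Dim. | Condition | Random vector |
|---|---|---|---|---|---|
| 1 | $U^{124}_{2,3}$ | $1,3,12,13,123$ | 6 | $b_{12}\ge\Delta(a)$ | $(Y,Y+Z,0,Z)$ |
| 2 | $U_{3,4}$ | $1,3,12,13,123$ | 6 | $\Delta(a)=0$ | $(Y,Y',Y+Y'+Z,Z)$ |
| 3 | $\mathcal W_2^{13}$ | $1,3,13,123$ | 5 | $b_{123}\ge\Delta(a)$ | $(Y,Y+Z,Y,Z)$ |
| 4 | $\hat U^3_{2,5}$ | $1,3,13,123$ | 5 | $b_{123}\ge\Delta(a)$ | $(Y,Y+Z,(Y,Z),Z)$ |
| 5 | $\mathcal W_2^{34}$ | $1,3,12,13$ | 5 | $b_{12}\ge\Delta(a)$ | $(Y,Y+Z,Z,Z)$ |
| 6 | $\hat U^3_{3,5}$ | $3,13,23$ | 4 | $b_{13},b_{23}\ge\Delta(a)$ | $(Y+Z,Y'+Z,(Y,Y'),Z)$ |
| 7 | $\hat U^3_{3,5}$ | $1,3,13$ | 4 | $\Delta(a)=0$ | as in row 6 |

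*Proof.* We first check that these cones are faces. In every row $\mathbf r(4)=1$. Let $G$ be the face on which, for each $A\subseteq N_3$, $\mathbf h(4;A)=0$ if $\mathbf r(4|A)=1$ and $\mathbf h(4|A)=0$ if $\mathbf r(4|A)=0$. It contains the cone in question.

For $\mathbf h\in G$ and $a=\mathbf h(4)$, the function $\mathbf h-a\mathbf r$ is unchanged when $4$ is added to its argument. So it equals $\sum_{\emptyset\ne S\subseteq N_3}b_S\mathbf e_S$ with unique real coefficients. We have $b_i=\mathbf h(i|N_4\setminus i)$, and also:

- in rows 1 and 2, $\mathbf h(1;2|3)=b_{12}$, $\mathbf h(1;3|2)=b_{13}$, $\mathbf h(2;3|1)=b_{23}$ and $\mathbf h(2;3)=b_{23}+b_{123}$;
- in rows 3 and 4, $\mathbf h(1;2|3)=b_{12}$, $\mathbf h(1;3|24)=b_{13}$, $\mathbf h(2;3|14)=b_{23}$ and $\mathbf h(1;2)=b_{12}+b_{123}$;
- in row 5, $\mathbf h(1;3|24)=b_{13}$, $\mathbf h(2;3|14)=b_{23}$, $\mathbf h(2;3)=b_{23}+b_{123}$ and $\mathbf h(1;2)=b_{12}+b_{123}$;
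- in rows 6 and 7, $\mathbf h(1;2|34)=b_{12}$, and $\mathbf h(i;j)=b_{ij}+b_{123}$ for distinct $i,j\in N_3$.

In each row, requiring $b_S=0$ for all $S\notin\mathcal S$ amounts to the vanishing of some of these measures. It therefore defines a face of $G$. On this face each remaining $b_S$ equals one of the measures, so it is nonnegative. The face is thus the stated cone.

For the "only if" part, apply Lemma 6 with the following triples $(A,B,K)$.

- In row 1, take $(1,2,3)$. Here $\mathbf h(2|3)=a+b_{12}$.
- In row 2, take $(3,2,1)$. Here $\mathbf h(2|1)=a$.
- In rows 3–5, take $(1,2,\emptyset)$. Here $\mathbf h(2)$ is $a+b_{123}$ in rows 3 and 4, and $a+b_{12}$ in row 5.
- In row 6, take $(3,1,\emptyset)$ and $(3,2,\emptyset)$. Here $\mathbf h(1)=a+b_{13}$ and $\mathbf h(2)=a+b_{23}$.
- In row 7, take $(3,2,\emptyset)$. Here $\mathbf h(2)=a$.

For the "if" part, let $v=\lceil2^a\rceil$. Take independent $Y,Y',Z$ on $\mathbb Z_v$, with $Y,Y'$ uniform and $H(Z)=a$. The vector in the last column realizes the point at which each $b_S$ named in the condition equals $\Delta(a)$ and the other $b_S$ vanish. Lemma 1 gives all larger values of the $b_S$. ∎

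### B. Entropy functions on the faces involving the Euclidean algorithm

Let $\mathbf r$ be $U^{124}_{2,3}$, $U_{3,4}$ or $\hat U^4_{3,5}$. By [1], $(\mathbf r,\mathbf e_{123})$ is a face. The only elemental inequality that is strict at $\mathbf e_4$ is $\mathbf h(4|123)\ge0$. Dropping the corresponding equality therefore gives the three-dimensional face $(\mathbf r,\mathbf e_{123},\mathbf e_4)$. On its two facets containing $\mathbf r$, the coefficient of $\mathbf r$ in an entropy function is the logarithm of an integer [1]. In the interior this coefficient can vary continuously.

For integers $1\le u\le v$, run the Euclidean algorithm:
$$\rho_0=v,\quad\rho_1=u,\quad\rho_{i-1}=q_i\rho_i+\rho_{i+1}\ \ (1\le i\le s),\quad\rho_{s+1}=0 .$$
Define
$$\mu(u,v)=\log(uv)-\frac1{uv}\sum_{i=1}^sq_i\rho_i^2\log\rho_i .$$

**Theorem IV-B.1.** *Let $\mathbf r$ be $U^{124}_{2,3}$, $U_{3,4}$ or $\hat U^4_{3,5}$, and let $k=\mathbf r(4)$. For $a,b,c\ge0$, the polymatroid $\mathbf h=a\mathbf r+b\mathbf e_{123}+c\mathbf e_4$ is entropic if and only if there are integers $1\le u\le v$ and $\lambda\in[0,1]$ with*
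$$a=(1-\lambda)\log u+\lambda\log v,\qquad b\ge H_2(\lambda),\qquad ka+c\ge\mu(u^k,v^k).\tag{5}$$

By Lemma 7 below, $\mu(u^k,v^k)\ge k\log v$. So only finitely many pairs $(u,v)$ need to be tested at a given point. For example, if $k=1$, $0<a<1$ and $1\le a+c<\log3$, then $\mathbf h$ is entropic exactly when $b\ge H_2(a)$.

The lemma shows that the greedy coupling of [16] is optimal for two uniform distributions.

**Lemma 7.** *Let $u\le v$. The minimum of $H(Y,Y')$, over all pairs with $Y$ uniform on $u$ values and $Y'$ uniform on $v$ values, is $\mu(u,v)$.*

*Proof.* Multiplying the joint distribution by $uv$ gives a nonnegative $u\times v$ matrix $w$ with row sums $v$ and column sums $u$.

Construct such a matrix $w^*$ as follows. Give each row $q_1$ columns of its own, with entry $u$ in each. What remains is a $u\times\rho_2$ matrix with row sums $\rho_2$ and column sums $u$. Transpose it and repeat. The result has $q_i\rho_i$ entries equal to $\rho_i$ for each $i$, so its entropy is $\mu(u,v)$.

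Put $\Phi_w(\theta)=\sum_{i,j}(w_{ij}-\theta)_+$. We prove that $\Phi_w(\theta)\le\Phi_{w^*}(\theta)$ for all $\theta\ge0$. This says that $w^*$ majorizes $w$, and the lemma then follows from the Schur-concavity of entropy [17].

Both functions equal $uv$ at $0$ and vanish for $\theta\ge u$. The function $\Phi_w$ is convex, and $\Phi_{w^*}$ is affine between consecutive remainders. It therefore suffices to consider $\theta=\rho_l$ with $1\le l\le s$. Since $q_i\rho_i=\rho_{i-1}-\rho_{i+1}$, telescoping gives
$$\Phi_{w^*}(\theta)=\sum_{i=1}^{l-1}q_i\rho_i(\rho_i-\theta)=(u-\theta)(v-\theta).$$

Define $z_0=(1,0)$, $z_1=(0,1)$ and $z_{i+1}=z_{i-1}+q_iz_i$. Induction shows that:

- $z_{l-1},z_l$ is a basis of $\mathbb Z^2$ consisting of nonnegative vectors;
- $(u,v)=\rho_lz_{l-1}+\rho_{l-1}z_l$;
- the linear form $(\alpha,\beta)\mapsto\alpha v-\beta u$ takes the value $(-1)^i\rho_i$ at $z_i$.

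Join row $i$ to column $j$ when $w_{ij}>\theta$. Consider a connected component, possibly an isolated vertex, with $\alpha$ rows and $\beta$ columns. Write $(\alpha,\beta)=xz_{l-1}+yz_l$ with integers $x,y$, and put
$$\delta=(-1)^l(\alpha v-\beta u)=y\theta-x\rho_{l-1}.$$
We claim that $\theta-\delta_+\le x\theta$. This is clear if $x\ge1$. If $x\le0$, then $y\ge1$, because $(\alpha,\beta)$ is nonnegative and nonzero. Hence $\delta\ge\theta-x\theta$, which proves the claim.

Summing over the components, we have $\sum x=\theta$ and $\sum\delta=0$. The latter gives $\sum\min\{\alpha v,\beta u\}=uv-\sum\delta_+$. A component has at least $\alpha+\beta-1$ edges, and their total weight is at most $\min\{\alpha v,\beta u\}$. Therefore
$$\Phi_w(\theta)\le uv-\theta(u+v)+\sum(\theta-\delta_+)\le(u-\theta)(v-\theta).\qquad∎$$

*Proof of Theorem IV-B.1.* Suppose $\mathbf X$ has entropy function $\mathbf h$. The restriction of $\mathbf r$ to $N_3$ is modular. So $\mathbf h(i;j|l)=0$ whenever $\{i,j,l\}=N_3$, and $\mathbf h(1;2)=b$.

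We extract a common part by the standard double Markov argument, which corresponds to the tripartite-graph lemma of [1]. Let $J$ be the conditional distribution of $X_3$ given $(X_1,X_2)$, viewed as a random variable. Given $J$, the variable $X_3$ is independent of $(X_1,X_2)$. Since $\mathbf h(1;3|2)=\mathbf h(2;3|1)=0$, $J$ is a function of $X_1$ and also of $X_2$. It follows that
$$H(J|X_3)\le\mathbf h(1;2|3)=0,\qquad I(X_1;X_2|J)=I(X_1;X_2|J,X_3)=0.$$
Thus each of $X_1,X_2,X_3$ determines $J$, the three are independent given $J$, and $H(J)=b$.

By Lemma 4, $p(x_1)=p(x_2)$ on the support. Given $J=j$, every possible value of $X_1$ occurs with every possible value of $X_2$. So both are conditionally uniform on the same number $v_j$ of values. If $\mathbf r=U^{124}_{2,3}$, then $H(X_3|J)=0$. In the other two cases, the same argument makes $X_3$ conditionally uniform on $v_j$ values. With $p_j=\Pr(J=j)$, we get
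$$a=H(X_1|J)=\sum_jp_j\log v_j .$$

Let $A=\{1,2\}$ if $\mathbf r=U_{3,4}$, and let $A=\{1\}$ otherwise. Then $\mathbf h(4;A)=0$ and $\mathbf h(A4)=\mathbf h(N_4)$. So $X_A$ is independent of $X_4$, and $X_{123}=f(X_A,X_4)$ for some function $f$.

For each $j$, fix a value $x_A^j$ that occurs with $J=j$. The variable $f(x_A^j,X_4)$ has the conditional distribution of $X_{123}$ given $X_A=x_A^j$, which is uniform on $v_j^k$ values. All these variables are functions of $X_4$. Lemma 7 gives
$$ka+c=H(X_4)\ge\mu(v_j^k,v_{j'}^k)\qquad\text{whenever }v_j\le v_{j'}.\tag{6}$$

Now minimize entropy over the probability vectors $(p'_j)$ with $\sum_jp'_j\log v_j=a$. The minimum is at most $H(J)=b$. By concavity it is attained at a vertex, which has at most two nonzero coordinates. Call these $1-\lambda$ and $\lambda$, and call the corresponding sizes $u\le v$. If there is only one, take $u=v$ and $\lambda=0$. Together with (6), this proves (5).

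For the "if" part, put $v_0=u$ and $v_1=v$. For $j=0,1$, take independent uniform $T_1,T_2,T_3$ on $\mathbb Z_{v_j}$. According to the choice of $\mathbf r$, let $\mathbf Z^j$ be
$$(T_1,T_2,0,T_1+T_2),\qquad(T_1,T_2,T_3,T_1+T_2+T_3),\qquad\text{or}\qquad(T_1,T_2,T_3,(T_2-T_1,T_3-T_1)).$$
Its entropy function is $(\log v_j)\mathbf r$, and $Z_4^j$ is uniform on $v_j^k$ values.

Let $X_4=(Y_0,Y_1)$ be a coupling of $Z_4^0$ and $Z_4^1$ with entropy $\mu=\mu(u^k,v^k)$. Let $J$ be an independent Bernoulli($\lambda$) variable. Given $X_4$ and $J=j$, draw $(Z_1,Z_2,Z_3)$ from the conditional distribution of $Z^j_{123}$ given $Z_4^j=Y_j$. Put $X_i=(J,Z_i)$ for $i\in N_3$. For nonempty $B\subseteq N_3$,
$$H(X_B)=H_2(\lambda)+a\mathbf r(B),\qquad H(X_B|X_4)=H_2(\lambda)+a\mathbf r(B|4).$$
Hence $\mathbf X$ has entropy function $a\mathbf r+H_2(\lambda)\mathbf e_{123}+(\mu-ka)\mathbf e_4$. By (5) and Lemma 1, $\mathbf h$ is entropic. ∎
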